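\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{prob}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\col}{\operatorname{col}}
\allowdisplaybreaks

\begin{document}
\title{From Any Centralized Observer to a Distributed One over Rooted Digraphs with an Indistinguishable Leader}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers followers that broadcast one scalar, measure only their summed disagreement with their neighbors in white noise, and cannot tell which neighbor is the leader. Link weights and noise intensities are normalized to be at most one. From an arbitrary causal observer that measures the leader directly in unit noise, we construct an infinite-dimensional distributed observer that is the same at every follower and uses no knowledge of the graph. On every fixed digraph rooted at the leader, for every leader signal within a chosen envelope and every horizon, the root-mean-square error of follower $i$ is at most $h_i+2$ times that of the original observer, up to a logarithmic term. Here $h_i$ is the mean time in which a random walk from $i$ reaches the leader. No factor below $h_i$ is possible in general. Under arbitrary switching among rooted graphs whose link weights are bounded away from zero, a constant factor persists if the links among followers are undirected, and a weaker power-type bound holds otherwise. For a sum of $l$ sinusoids, with $l$ unknown and no known bound on amplitudes or frequencies, the expected cumulative squared error on a fixed rooted digraph is at most $(5l+o(1))h_i^2\ln T$. For this leader, consensus and frequency estimation are achieved almost surely on both the fixed and the switching networks.
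\end{abstract}

\begin{IEEEkeywords}
Consensus, distributed observer, uncertain leader, directed graphs, measurement noise, parameter estimation.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{D}{istributed} observers are the usual way to bring a leader's signal to followers that cannot measure it. The first designs give the leader's model to all followers \cite{su}, or at least to the leader's children \cite{cai}. When nobody knows the model, it has to be learned over the network. This was done in \cite{wh} for undirected graphs by exchanging estimates of the leader's state.

Wang and Meng \cite{wm} treated a much poorer information structure. Each follower broadcasts only its scalar estimate, uses only the sum of what it receives, and does not know whether the leader is among its neighbors. They stressed that observers for a single agent do not carry over directly, because a follower has to learn from neighbors that are themselves learning from it. They carried over one such observer, the frequency estimator of Marino and Tomei \cite{mt}. Their result needs a fixed undirected graph, exact measurements, the number of sinusoids, a bound on the frequencies, and a gain computed from the spectrum of the graph.

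Later work has weakened the assumptions on the graph by using richer messages. The observer in \cite{wzc} covers directed graphs. It exchanges state estimates, and its gains depend on the graph and on compact sets containing the unknowns. The observer in \cite{lwh} covers jointly connected networks. It first estimates the leader's state and parameters and then builds a state-based distributed observer for that estimator. Noisy links have been studied for constant references, for example in \cite{lo}, and connections between noise amplification and random walks appear in \cite{lin}. In social learning, agents exchange entire belief distributions \cite{jad}, or pass predictions along an acyclic graph \cite{krr}. Each of these works analyzes a particular learning rule.

Our aim is to answer the general question behind \cite{wm}: \emph{which single-agent observers can be carried over to a network with an indistinguishable leader, and how much accuracy is lost?} The question becomes quantitative once the measurements are noisy, since accuracy can then no longer be bought with gain. We show that on fixed rooted digraphs all of them can be carried over, at the cost of an explicit factor. The comparison is made signal by signal and horizon by horizon. It needs no model of the leader beyond a growth envelope, and no stability or robustness property of the given observer. We know of no earlier bound of this kind.

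The contributions are as follows, with link weights and noise intensities normalized to be at most one. First, on a fixed rooted digraph the root-mean-square error of follower $i$ exceeds that of an observer with a direct unit link by at most the factor $h_i+2$ and a logarithmic term, where $h_i$ is a hitting time (Theorem~\ref{thm:fixed}). Second, the same distributed observer tolerates switching without dwell time among rooted graphs with link weights bounded away from zero. The loss is a constant factor for undirected follower links, and a power of the horizon for directed ones (Theorem~\ref{thm:switch}). Third, for the sinusoidal leader of \cite{wm}, consensus and parameter estimation are achieved almost surely on all these networks, under noise, without knowing the graph, the number of sinusoids or any bound on them (Theorems~\ref{thm:par} and~\ref{thm:cons}). Last, a lower bound for all schemes shows that $h_i+2$ cannot be replaced by a function of $h_i$ smaller than $h_i$ (Theorem~\ref{thm:low} and Remark~\ref{rem:sharp}). The price of this generality is that the observer's state is a probability density, as in nonlinear filtering. We make no claim of computational efficiency.

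Several tools are borrowed. The weight update is a continuous-time relative of the Squint and iProd algorithms of Koolen and van Erven \cite{kve}, of defensive forecasting \cite{cv}, and of Kushner's equation \cite{kushner}. Regret bounds are interpreted as passivity in \cite{cp}. The identity between causal squared error and relative entropy goes back to \cite{duncan,weissman}. Turning a learner into a family of experts is an idea of \cite{bps}.

Section~\ref{sec:prob} states the problems and Section~\ref{sec:design} gives the design. Section~\ref{sec:ana} contains the results and their proofs. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:con}.

\section{Problem Formulation}\label{sec:prob}

We write $\|x\|_T^2=\int_0^T|x(t)|^2dt$ and $x^+=\max\{x,0\}$. Relative entropy is denoted by $D(\cdot\|\cdot)$. The letter $C$ stands for positive constants that do not depend on time.

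\subsection{Multi-agent Network}

Node $0$ is the leader and nodes $1,\dots,N$ are the followers. Follower $i$ hears node $j\ne i$ with weight $a_{ij}\in[0,1]$, and there is an edge from $j$ to $i$ if $a_{ij}>0$. The graph is \emph{rooted} if every follower can be reached from node $0$. Define $H\in\R^{N\times N}$ by $H_{ii}=\sum_{j=0}^Na_{ij}$ and $H_{ij}=-a_{ij}$ for $j\ne i$, where $a_{ii}=0$. Two kinds of networks are considered.
\begin{itemize}
\item[(N1)] The weights are constant and the graph is rooted.
\item[(N2)] The weights are progressively measurable processes with values in $\{0\}\cup[\underline a,1]$, where $\underline a>0$, and the graph is rooted at every instant.
\end{itemize}
Thus (N2) imposes no dwell time, and the switching may react to the past behavior of the agents.

Under (N1), $H$ is a nonsingular M-matrix, so $H^{-1}$ has nonnegative entries. Put $\col(h_1,\dots,h_N)=H^{-1}\mathbf 1$, $h_0=0$ and $\bar h=\max_ih_i$. Then, for $i=1,\dots,N$,
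\begin{equation}\label{eq:h}
\sum_{j=0}^Na_{ij}(h_i-h_j)=1,\qquad h_i\ge1,
\end{equation}
where the inequality follows from $H\mathbf 1\le\mathbf 1$. The number $h_i$ is the mean time to reach the leader from node $i$ for a walk that jumps from each follower to a node it hears at a rate equal to the weight. On a directed tree with unit weights, $h_i$ is the depth of $i$.

Follower $i$ broadcasts its estimate $\hat y_i\in\R$ of the leader's signal $f$. All that it receives is $Z_i$, where
\begin{equation}\label{eq:Z}
dZ_i=z_i\,dt+\sigma_i\,dW_i,\qquad z_i=\sum_{j=0}^Na_{ij}(\hat y_j-\hat y_i).
\end{equation}
Here $\hat y_0=f$, the $W_i$ are independent standard Brownian motions, and $\sigma_i\in[0,1]$. The followers know neither $N$, nor the weights, nor the $\sigma_i$. The information structure of \cite{wm} corresponds to $\sigma_i=0$ and $a_{ij}\in\{0,1\}$.

\subsection{Leader Dynamics}

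In general, $f:[0,\infty)\to\R$ is any deterministic, measurable and locally bounded signal. For parameter estimation we take the leader of \cite{wm}, namely $f=f_\vartheta$ with
\begin{equation}\label{eq:tones}
f_\vartheta(t)=\sum_{k=1}^l(A_k\cos\omega_kt+B_k\sin\omega_kt).
\end{equation}
Both $l\ge1$ and $\vartheta=(A_k,B_k,\omega_k)_{k\le l}\in\Theta_l:=(\R^2\times(0,\infty))^l$ are unknown. We call $\vartheta$ \emph{regular} if $\omega_1<\dots<\omega_l$ and $(A_k,B_k)\ne0$ for all $k$. Every nonzero signal of the form \eqref{eq:tones} has exactly one regular representation.

\subsection{Follower Dynamics}

As in \cite{wm}, follower $i$ is a chain of $r$ integrators,
\begin{equation}\label{eq:fol}
\dot x_{i,s}=x_{i,s+1}\ \ (s<r),\qquad \dot x_{i,r}=u_i,\qquad y_i=x_{i,1},
\end{equation}
and it knows its own state $x_i\in\R^r$.

\subsection{Objective}

A \emph{centralized observer} is any progressively measurable functional $\Ob_t(Y)\in\R$ of a measurement
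\begin{equation}\label{eq:Y}
dY=c\,f\,dt+dW,\qquad Y(0)=0,
\end{equation}
where $c\in\R^q\setminus\{0\}$ and $W$ is a standard Brownian motion in $\R^q$. Put $\beta=|c|$. The case $c=1$ describes a single agent with a direct link to the leader. It includes Kalman filters, Bayes filters, and the observer of \cite{mt} driven by $dY$. The errors to be compared are
\begin{equation*}
J(T,f)=\E\|\Ob(Y)-f\|_T^2,\qquad J_i(T,f)=\E\|\hat y_i-f\|_T^2 .
\end{equation*}

\begin{prob}\label{p1}
Given a centralized observer, find one causal rule $Z_i\mapsto\hat y_i$, common to all followers and independent of the graph, for which $J_i(T,f)$ is bounded in terms of $J(T,f)$ for each $f$ and each $T$.
\end{prob}

\begin{prob}\label{p2}
For the leader \eqref{eq:tones} with regular $\vartheta$, find local estimators and controllers such that, almost surely and for all $x_i(0)$, the state $x_i$ is bounded, $y_i-f\to0$, and each follower's estimates of $l$ and $\vartheta$ converge to the true values.
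\end{prob}

\section{Distributed Adaptive Control Design}\label{sec:design}

Fix a continuous envelope $b:[0,\infty)\to[1,\infty)$, and let $\sat_t$ be the projection onto $[-b(t),b(t)]$. For all $x\in\R$,
\begin{equation}\label{eq:sat}
|\sat_t(x)-f(t)|\le|x-f(t)|+(|f(t)|-b(t))^+ .
\end{equation}

\begin{defi}
A \emph{library} is a standard Borel probability space $(\Theta,\pi)$ together with a jointly measurable family of signals $g_\theta(t)$, $\theta\in\Theta$, such that $|g_\theta(t)|\le b(t)$. It \emph{$(K,\Delta)$-approximates} $f$ on $[0,T]$ if some probability measure $\rho$ on $\Theta$ satisfies
\begin{equation}\label{eq:app}
D(\rho\|\pi)\le K,\qquad \int\|g_\theta-f\|_T^2\,d\rho\le\Delta^2 .
\end{equation}
\end{defi}

This is a form of the index of resolvability \cite{bc}. The measure $\rho$ is used only in the analysis.

\subsection{Centralized Observer and Its Library}

The \emph{library of $\Ob$} consists of the signals that the observer produces when it listens to its own output in noise. Precisely, let $\Theta=C([0,\infty),\R^q)$ and $g_\theta(t)=\sat_t\Ob_t(\theta)$. Let $\pi$ be the law under which
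\begin{equation}\label{eq:B}
B(t)=\theta(t)-c\int_0^tg_\theta(s)\,ds
\end{equation}
is a standard Brownian motion. The drift is bounded on bounded intervals, so $\pi$ exists by Girsanov's theorem \cite[Sec.~3.5]{ks}.

For the leader \eqref{eq:tones} we use a more explicit choice. The \emph{sinusoidal library} has $b(t)=\ln(e+t)$, $\Theta=\bigcup_{m\ge1}\Theta_m$ and $g_\theta(t)=\sat_tf_\theta(t)$. Its measure $\pi$ is any probability measure with a positive continuous density on each $\Theta_m$.

\subsection{Distributed Adaptive Observer}

Let $\Lambda=\Theta\times(0,1]\times\{2,4,6,\dots\}$. A point $(\theta,\mu,p)\in\Lambda$ consists of a candidate signal, a gain and an exponent. Let $\Pi$ be the product of $\pi$, the uniform law of $\mu$, and the law that gives mass $2^{-p/2}$ to $p$. Define
\begin{equation*}
\psi_p(t,x)=\frac{x^{p-1}}{(p-1)(2b(t))^{p-2}} .
\end{equation*}
Then $\psi_2(t,x)=x$, and for $|x|\le2b(t)$,
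\begin{equation}\label{eq:psi}
|\psi_p(t,x)|\le|x|,\qquad 0\le\partial_x\psi_p(t,x)\le1 .
\end{equation}
The state of follower $i$ is a function $w_i(t,\cdot)$ on $\Lambda$. With the abbreviation $\phi_i=\mu\,\psi_p(t,g_\theta(t)-\hat y_i(t))$, the observer is
\begin{subequations}\label{eq:obs}
\begin{align}
dw_i&=\phi_i\,w_i\,dZ_i,\qquad w_i(0,\cdot)=1,\label{eq:obsa}\\
0&=\int_\Lambda\phi_i\,w_i\,d\Pi,\qquad |\hat y_i(t)|\le b(t).\label{eq:obsb}
\end{align}
\end{subequations}
Equation \eqref{eq:obsa} is an It\^o equation. Equation \eqref{eq:obsb} is a strictly monotone scalar equation that determines $\hat y_i(t)$.

\begin{rem}
There is no gain to be tuned in \eqref{eq:obs}. The exponents $p>2$ are needed only for directed switching. Without them, \eqref{eq:obsb} becomes $\hat y_i=\int\mu g_\theta w_i\,d\Pi/\int\mu w_i\,d\Pi$. If $\mu$ is also frozen at $1$, then \eqref{eq:obs} is the Bayes filter for the prior $\pi$, with its innovation replaced by the neighborhood disagreement. The same replacement is applied to the Marino--Tomei observer in \cite{wm}.
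\end{rem}

\subsection{Distributed Observer Based Controller}

This part of the design concerns the leader \eqref{eq:tones}. Call $\vartheta'\in\Theta_m$ \emph{$T$-admissible} if $\omega_1'>T^{-1/2}$ and $\omega'_{k+1}-\omega'_k>T^{-1/2}$ for $k<m$. At each integer time $n\ge2$, follower $i$ considers the criterion
\begin{equation}\label{eq:fit}
\|f_{\vartheta'}-\hat y_i\|_n+\frac{m\sqrt n}{\ln n}
\end{equation}
over all $m\ge1$ and all $n$-admissible $\vartheta'\in\Theta_m$. It selects a pair $(\hat l_i(n),\hat\vartheta_i(n))$ whose value is less than the infimum plus one. To make the choice measurable, it takes the first such pair in a fixed list of the rational ones.

Choose a Hurwitz polynomial $\sum_{s=1}^{r+1}\kappa_s\lambda^{s-1}$ with $\kappa_{r+1}=1$. Set $u_i=0$ for $t<2$ and, for $t\in[n,n+1)$,
\begin{equation}\label{eq:ctl}
u_i=\sum_{s=1}^{r+1}\kappa_s f^{(s-1)}_{\hat\vartheta_i(n)}(t)-\sum_{s=1}^r\kappa_sx_{i,s}.
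\end{equation}

\section{Solvability Analysis}\label{sec:ana}

\subsection{Output Estimation Error Analysis}

The first lemma is a dissipation inequality that each follower satisfies whatever the graph is.

\begin{lem}\label{lem:key}
For any library, any $f$, and any progressively measurable weights in $[0,1]$, the system \eqref{eq:Z}, \eqref{eq:obs} has a unique strong solution on $[0,\infty)$ with $w_i$ continuous in $L^2(\Pi)$. For every $T$ and every probability measure $R$ on $\Lambda$,
\begin{equation}\label{eq:key}
\E\int_\Lambda\int_0^T\Big(\phi_iz_i-\tfrac12\phi_i^2\Big)dt\,dR\le D(R\|\Pi).
\end{equation}
\end{lem}

\begin{proof}
For $w\in L^2(\Pi)$ put $s(w)=\int_{\{p=2\}}\mu|w|\,d\Pi$, so that $s(1)=1/4$. For $n\ge5$ and $|y|\le b(t)$ let
\begin{equation*}
F(y)=\int\mu\,\psi_p(t,g_\theta-y)|w|\,d\Pi-\big(n^{-1}-s(w)\big)^+y .
\end{equation*}
Then $F(-b)\ge0\ge F(b)$. By \eqref{eq:psi}, $F'\le-1/n$, and $F$ is $3b(t)$-Lipschitz in $w$. Hence $F$ has a unique zero $\eta_n(t,w)$, which is $3nb(t)$-Lipschitz in $w$.

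Replace \eqref{eq:obsb} by $\hat y_i=\eta_n(t,w_i)$. This gives a stochastic differential equation in the separable Hilbert space $L^2(\Pi)^N$. Its coefficients have linear growth and are Lipschitz on bounded sets, uniformly on bounded time intervals. Such an equation has a unique global strong solution, by \cite[Ch.~7]{dz} and truncation. Given the $\hat y_j$, equation \eqref{eq:obsa} is linear with locally bounded coefficients, so
\begin{equation}\label{eq:logw}
w_i(T,\cdot)=\exp\Big(\int_0^T\phi_i\,dZ_i-\frac{\sigma_i^2}2\int_0^T\phi_i^2\,dt\Big)>0 .
\end{equation}
The modified system therefore coincides with \eqref{eq:obs} until the first time $\tau_n$ at which some $s(w_i)$ equals $1/n$. By Jensen's inequality,
\begin{equation*}
\ln\big(4s(w_i)\big)\ge\int_{\{p=2\}}4\mu\ln w_i\,d\Pi .
\end{equation*}
By \eqref{eq:logw} and the stochastic Fubini theorem, the right side is an It\^o process that starts at zero and whose coefficients are bounded on $[0,T]$ independently of $n$. Thus $\mathbb P(\tau_n\le T)\to0$. The solutions for different $n$ agree up to the smaller stopping time, and together they give the unique global solution of \eqref{eq:obs}.

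Integrating \eqref{eq:obsa} over $\Lambda$ and using \eqref{eq:obsb} shows that $\int w_i\,d\Pi=1$ at all times. If $D(R\|\Pi)<\infty$, Jensen's inequality gives
\begin{equation*}
\int\ln w_i\,dR-D(R\|\Pi)=\int\ln\frac{w_i}{dR/d\Pi}\,dR\le0 .
\end{equation*}
Insert \eqref{eq:logw} and take expectations. The integral against $dW_i$ has a bounded integrand and mean zero. Since $\sigma_i\le1$, we obtain \eqref{eq:key}.
\end{proof}

The next lemma combines these inequalities over a digraph. It uses a maximum principle in place of a symmetric Lyapunov function.

\begin{lem}\label{lem:fixed}
Assume (N1), and let the library $(K,\Delta)$-approximate $f$ on $[0,T]$. Put $S=1+K+\Delta+\bar h$. Then, for every follower $i$,
\begin{equation}\label{eq:oracle}
\sqrt{J_i(T,f)}\le2\Delta+h_i\sqrt{2K+3\ln S+4}.
\end{equation}
\end{lem}

\begin{proof}
Take $\rho$ as in \eqref{eq:app}. For $j=0,\dots,N$ let
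\begin{equation*}
\xi_j=g_\theta-\hat y_j,\qquad d_j^2=\E\int\|\xi_j\|_T^2\,d\rho .
\end{equation*}
All $d_j$ are finite, $d_0\le\Delta$, and $z_i=\sum_ja_{ij}(\xi_i-\xi_j)$. Let $M=\max_{j\ge1}(d_j-\Delta)/h_j$. The triangle inequality gives
\begin{equation*}
\sqrt{J_j}\le d_j+\Delta\le2\Delta+Mh_j .
\end{equation*}
It remains to bound $M$, and we may assume $M\ge1$.

Let $i$ attain the maximum. Then $d_i-d_j\ge M(h_i-h_j)$ for all $j$, including $j=0$. The Cauchy--Schwarz inequality and \eqref{eq:h} yield
\begin{equation}\label{eq:max}
\E\!\int\!\!\int_0^T\!\xi_iz_i\,dt\,d\rho\ge d_i\sum_{j=0}^Na_{ij}(d_i-d_j)\ge Md_i .
\end{equation}
Since $d_i=\Delta+Mh_i\ge M$, the interval $I=((M-1)/d_i,M/d_i]$ lies in $(0,1]$. Let $R$ be the product of $\rho$, the uniform law on $I$, and the unit mass at $p=2$. Then $D(R\|\Pi)\le K+\ln(2d_i)$. Moreover,
\begin{equation*}
\mu Md_i-\tfrac12\mu^2d_i^2=\tfrac12M^2-\tfrac12(M-\mu d_i)^2,
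\end{equation*}
and $M-\mu d_i$ is uniform on $[0,1)$ under $R$. Hence \eqref{eq:key} and \eqref{eq:max} imply
\begin{equation*}
\tfrac12M^2-\tfrac16\le K+\ln(2d_i).
\end{equation*}
As $d_i\le M(\Delta+\bar h)$ and $2\ln2+\frac13<2$, it follows that
\begin{equation*}
M^2\le A+\ln M^2,\qquad A:=2K+2\ln(\Delta+\bar h)+2\le2S .
\end{equation*}
The bound $\ln M^2\le M^2/2$ gives $M^2\le4S$. Substituting this back gives $M^2\le A+\ln(4S)\le2K+3\ln S+4$.
\end{proof}

We next show that the library of an observer approximates every signal that the observer tracks. Put
\begin{equation}\label{eq:Gamma}
\Gamma=\sqrt{J(T,f)}+\big\|(|f|-b)^+\big\|_T .
\end{equation}
The second term vanishes if $|f|\le b$. It is bounded in $T$ if $|f(t)|\le b(t)$ for all large $t$. With $b(t)=e^{t^2}$, for example, this covers every linear time-invariant leader.

\begin{lem}\label{lem:lib}
For all $f$ and $T$ with $\Gamma<\infty$, the library of $\Ob$ $(\beta^2\Gamma^2/2,\Gamma)$-approximates $f$ on $[0,T]$. The measure $\rho$ in \eqref{eq:app} can be chosen to agree on $[0,T]$ with the law of $Y$ in \eqref{eq:Y}.
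\end{lem}

\begin{proof}
With $B$ as in \eqref{eq:B}, define
\begin{equation*}
\frac{d\rho}{d\pi}=\exp\Big(\int_0^T(f-g_\theta)\,c^\top dB-\frac{\beta^2}2\|f-g_\theta\|_T^2\Big).
\end{equation*}
The integrand is bounded. By Girsanov's theorem, $\rho$ is a probability measure under which $W'(t)=\theta(t)-c\int_0^tf\,ds$ is a Brownian motion on $[0,T]$. So $\theta$ has the law of $Y$ on $[0,T]$, and \eqref{eq:sat} gives $\int\|g_\theta-f\|_T^2\,d\rho\le\Gamma^2$. Furthermore,
\begin{equation*}
\ln\frac{d\rho}{d\pi}=\int_0^T(f-g_\theta)\,c^\top dW'+\frac{\beta^2}2\|f-g_\theta\|_T^2 .
\end{equation*}
Taking the mean under $\rho$ gives $D(\rho\|\pi)\le\beta^2\Gamma^2/2$.
\end{proof}

\begin{thm}\label{thm:fixed}
Let $\Ob$ be any centralized observer, and let every follower run \eqref{eq:obs} with the library of $\Ob$. Then, for every network satisfying (N1), every $f$, every $T$ and every $i$,
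\begin{multline}\label{eq:main}
\sqrt{J_i(T,f)}\le(\beta h_i+2)\,\Gamma\\
+h_i\sqrt{4+3\ln\big(1+\bar h+\Gamma+\tfrac12\beta^2\Gamma^2\big)},
\end{multline}
where $\Gamma$ is given by \eqref{eq:Gamma}. In particular, suppose that $|f(t)|\le b(t)$ for all large $t$. If $J(T,f)$ is bounded in $T$, so is $J_i(T,f)$. If $J(T,f)$ is finite and tends to infinity, then
\begin{equation*}
\limsup_{T\to\infty}\frac{J_i(T,f)}{J(T,f)}\le(\beta h_i+2)^2 .
\end{equation*}
\end{thm}

\begin{proof}
We may assume $\Gamma<\infty$. By Lemma~\ref{lem:lib}, inequality \eqref{eq:oracle} holds with $2K=\beta^2\Gamma^2$ and $\Delta=\Gamma$. Now use $\sqrt{x+y}\le\sqrt x+\sqrt y$. The last two claims follow because $\Gamma-\sqrt J$ is bounded.
\end{proof}

\begin{rem}
Theorem~\ref{thm:fixed} solves Problem~\ref{p1} under (N1). Along a directed chain, its factor grows only linearly with the depth, although each follower learns from an imperfect predecessor. The followers can also compete with countably many observers at once. If their libraries are mixed with probabilities $\pi_1,\pi_2,\dots$, the comparison with the $n$th observer holds with $\ln(1/\pi_n)$ added to $K$.
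\end{rem}

\subsection{Output Estimation under Switching}

The step \eqref{eq:max} needs constant weights. For switching graphs we need an inequality that holds at each instant, and quadratic functions are known to be inadequate for switched consensus in general \cite{ot}. A sum of high even powers is adequate.

\begin{lem}\label{lem:lyap}
For all $N$ and $\underline a\in(0,1]$, there are an even $p$ and $\gamma\in(0,1]$ such that every rooted graph with weights in $\{0\}\cup[\underline a,1]$ satisfies
\begin{equation}\label{eq:lyap}
\sum_{i=1}^N\xi_i^{p-1}(H\xi)_i\ge\gamma|\xi|_\infty^p\qquad\text{for all }\xi\in\R^N .
\end{equation}
For graphs with symmetric $H$, one can take $p=2$.
\end{lem}

\begin{proof}
Define $\zeta_0=0$ and $\zeta_{n+1}=\zeta_n+(N^2+1)e^{2\zeta_n}/\underline a$. Choose an odd integer $P\ge2\zeta_N$ and let $p=P+1$. Within this proof set $\xi_0=0$, so that the left side of \eqref{eq:lyap} is
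\begin{equation*}
Q=\sum_{i=1}^N\sum_{j=0}^Na_{ij}\,\xi_i^P(\xi_i-\xi_j).
\end{equation*}
Replacing each $\xi_i$ by $|\xi_i|$ does not increase $Q$. By homogeneity we may thus assume $0\le\xi_i\le1=|\xi|_\infty$. Put $s_i=P(1-\xi_i)$, so that $s_0=P$ and
\begin{equation*}
PQ=\sum_{i,j}a_{ij}\,\xi_i^P(s_j-s_i).
\end{equation*}
This sum has at most $N^2$ nonzero terms. Since $\xi_i^P\le e^{-s_i}$, each of them is at least $-s_ie^{-s_i}\ge-1$.

Some follower has $s_i=0$. Hence one of the $N$ intervals $(\zeta_n,\zeta_{n+1}]$, $0\le n<N$, contains none of $s_0,\dots,s_N$. For this $n$, the set $\{i:s_i\le\zeta_n\}$ is nonempty and excludes the leader. As the graph is rooted, there are $i,j$ with $a_{ij}\ge\underline a$, $s_i\le\zeta_n$ and $s_j>\zeta_{n+1}$. Because $s_i\le P/2$, we have $\xi_i^P\ge e^{-2s_i}$. The term $(i,j)$ is therefore at least
\begin{equation*}
\underline a\,e^{-2\zeta_n}(\zeta_{n+1}-\zeta_n)=N^2+1 .
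\end{equation*}
Thus $PQ\ge1$, and \eqref{eq:lyap} holds with $\gamma=1/P$.

If $H$ is symmetric, then $\xi^\top H\xi=\sum_{0\le j<i\le N}a_{ij}(\xi_i-\xi_j)^2$. The Cauchy--Schwarz inequality along a path from the leader to a node with maximal $|\xi_i|$ gives $\xi^\top H\xi\ge\underline a|\xi|_\infty^2/N$.
\end{proof}

\begin{thm}\label{thm:switch}
Assume (N2). There are $\alpha\in(0,1]$ and $C$, depending only on $N$ and $\underline a$, such that
\begin{equation}\label{eq:switch}
J_i(T,f)\le C(1+K+\Delta^2)^\alpha\|b\|_T^{2-2\alpha}+2\Delta^2
\end{equation}
whenever the library $(K,\Delta)$-approximates $f$ on $[0,T]$. If $H(t)$ is always symmetric, one can take $\alpha=1$. In particular, for the library of any centralized observer:
\begin{itemize}
\item[(i)] if $H(t)$ is always symmetric, then $J_i(T,f)\le C'(1+\Gamma^2)$, where $C'$ depends only on $N$, $\underline a$ and $\beta$;
\item[(ii)] if $b$ is constant and $|f|\le b$, then $J(T,f)=o(T)$ implies $J_i(T,f)=o(T)$, with no symmetry assumption.
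\end{itemize}
\end{thm}

\begin{proof}
Take $p$ and $\gamma$ from Lemma~\ref{lem:lyap} and put $\alpha=2/p$. Let $\xi_j=g_\theta-\hat y_j$ for $j=0,\dots,N$, and $\xi=\col(\xi_1,\dots,\xi_N)$. Then $z_i=(H\xi)_i-a_{i0}\xi_0$. Define
\begin{equation*}
V=\frac{|\xi|_\infty^p}{(2b)^{p-2}},\qquad \chi_i=\frac{\xi_i^{p-1}}{(2b)^{p-2}} .
\end{equation*}
Since $|\xi|_\infty\le2b$, we have $\chi_i^2\le V$. By \eqref{eq:lyap},
\begin{equation*}
\sum_{i=1}^N\chi_iz_i\ge\gamma V-N\sqrt V|\xi_0|\ge\frac\gamma2V-\frac{N^2}{2\gamma}\xi_0^2 .
\end{equation*}
For this exponent, $\phi_i=\mu\chi_i/(p-1)$. If $\mu\le\gamma/(2N)$, it follows that
\begin{equation*}
\sum_{i=1}^N\Big(\phi_iz_i-\tfrac12\phi_i^2\Big)\ge\frac\mu{p-1}\Big(\frac\gamma4V-\frac{N^2}{2\gamma}\xi_0^2\Big).
\end{equation*}
Let $R$ be the product of $\rho$, the uniform law on $(0,\gamma/(2N)]$, and the unit mass at $p$. Then $D(R\|\Pi)\le K+\ln(2N/\gamma)+\frac p2\ln2$. Summing \eqref{eq:key} over $i$ gives
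\begin{equation*}
\E\int\!\!\int_0^TV\,dt\,d\rho\le C(1+K+\Delta^2).
\end{equation*}
Now $|\xi|_\infty^2=V^\alpha(2b)^{2-2\alpha}$ and $(\hat y_i-f)^2\le2\xi_i^2+2\xi_0^2$. H\"older's inequality yields \eqref{eq:switch}. Claims (i) and (ii) follow from Lemma~\ref{lem:lib}.
\end{proof}

\begin{rem}
For general signals, rootedness at every instant cannot be relaxed to joint connectivity. Suppose that nobody hears the leader during $E=\bigcup_{n\ge0}[2n,2n+1)$. The followers cannot distinguish $f=1_E$ from $f=-1_E$, so $J_i\ge T/2$ for one of the two. Yet for $c=1$, the observer $1_E(t)\operatorname{sgn}\int_0^t1_E\,dY$ has bounded $J$ for both.
\end{rem}

\subsection{Parameter Estimation Error Analysis}

We now turn to the leader \eqref{eq:tones}. The following lemma converts signal errors into parameter errors.

\begin{lem}\label{lem:id}
Let $U\subset\Theta_l$ be a compact set of regular parameters. There are $\epsilon,C,T_0>0$ with the following property. Let $T\ge T_0$ and $\vartheta\in U$, and let $\vartheta'\in\Theta_m$ be $T$-admissible with $m\le l$. If $\|f_{\vartheta'}-f_\vartheta\|_T\le\epsilon\sqrt T$, then $m=l$ and, for all $k$,
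\begin{equation*}
|A_k'-A_k|+|B_k'-B_k|+T|\omega_k'-\omega_k|\le\frac{C\|f_{\vartheta'}-f_\vartheta\|_T}{\sqrt T}.
\end{equation*}
\end{lem}

\begin{proof}
Write $f_\vartheta=\sum_{0<|k|\le l}v_ke^{\mathrm j\omega_kt}$, where $\omega_{-k}=-\omega_k$ and $v_{\pm k}=(A_k\mp\mathrm jB_k)/2$. Write $f_{\vartheta'}$ in the same way. Let $\epsilon$ be one quarter of the minimum of all $|v_k|$ over $U$. All estimates below are uniform over $U$.

The bound $|\int_0^Te^{\mathrm j\nu t}dt|\le2/|\nu|$ and admissibility give
\begin{equation*}
\|f_{\vartheta'}\|_T^2\ge(T-4l\sqrt T)\sum\nolimits_k|v_k'|^2 .
\end{equation*}
Since $\|f_{\vartheta'}\|_T\le C\sqrt T$, the $v_k'$ are bounded for large $T$. The same integral bound gives
\begin{align*}
|v_k|-\epsilon-\frac CT&\le\Big|\frac1T\int_0^Tf_{\vartheta'}e^{-\mathrm j\omega_kt}dt\Big|\\
&\le\frac{C}{T\min_n|\omega_n'-\omega_k|}.
\end{align*}
So each $\omega_k$ lies within $C/T$ of some $\omega_n'$. For large $T$, different $k$ require different $n$. Hence $m=l$, and by the ordering of the frequencies, the numbers $\nu_k=T(\omega_k'-\omega_k)$ are bounded.

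We can now write
\begin{equation*}
f_{\vartheta'}-f_\vartheta=\sum_ke^{\mathrm j\omega_kt}G_k(t/T),\quad G_k(s)=v_k'e^{\mathrm j\nu_ks}-v_k .
\end{equation*}
Put $\delta_k=|v_k'-v_k|+|\nu_k|$. On $[0,1]$, both $G_k$ and its derivative are bounded by $C\delta_k$. Also $\int_0^1|G_k|^2ds\ge\delta_k^2/C$. For small $\delta_k$, this follows from $G_k(s)=v_k'-v_k+\mathrm jv_k\nu_ks+O(\delta_k^2)$. For other values it follows from compactness, because $G_k\equiv0$ only if $\delta_k=0$. For $k\ne n$, one integration by parts gives
\begin{equation*}
\Big|\int_0^Te^{\mathrm j(\omega_k-\omega_n)t}G_k(t/T)\overline{G_n(t/T)}\,dt\Big|\le C\delta_k\delta_n .
\end{equation*}
Therefore $\|f_{\vartheta'}-f_\vartheta\|_T^2\ge(T/C-C)\sum_k\delta_k^2$, which proves the claim.
\end{proof}

In the next two theorems, $\alpha=1$ under (N1), and $\alpha$ is the exponent of Theorem~\ref{thm:switch} under (N2).

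\begin{thm}\label{thm:par}
Let $f=f_\vartheta$ with $\vartheta\in\Theta_l$, and let every follower run \eqref{eq:obs} with the sinusoidal library.
\begin{itemize}
\item[(i)] Under (N1), uniformly for $\vartheta$ in compact subsets of $\Theta_l$,
\begin{equation}\label{eq:5l}
J_i(T,f_\vartheta)\le(5l+o(1))\,h_i^2\ln T .
\end{equation}
\item[(ii)] Under (N1) or (N2), if $\vartheta$ is regular, then almost surely $\hat l_i(n)=l$ for all large $n$. Moreover, almost surely the frequency errors of $\hat\vartheta_i(n)$ are $O(n^{-1-\alpha/2}\ln^2n)$ and its amplitude errors are $O(n^{-\alpha/2}\ln^2n)$.
\end{itemize}
\end{thm}

\begin{proof}
(i): For $T\ge1$, let $\rho$ be $\pi$ conditioned on the box
\begin{equation*}
\vartheta+\big([0,T^{-1/2}]^2\times[0,T^{-3/2}]\big)^l .
\end{equation*}
The box has volume $T^{-5l/2}$, so $D(\rho\|\pi)\le\frac{5l}2\ln T+C$. For $\theta$ in the box, $|f_\theta-f|\le CT^{-1/2}$ on $[0,T]$. Since $f$ is bounded and $b(t)\to\infty$, \eqref{eq:sat} gives $\|g_\theta-f\|_T\le C$. Thus \eqref{eq:app} holds with
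\begin{equation}\label{eq:KD}
K=\tfrac{5l}2\ln T+C,\qquad\Delta=C,
\end{equation}
uniformly on compact sets. Lemma~\ref{lem:fixed} gives \eqref{eq:5l}.

(ii): Let $e_T=\|\hat y_i-f\|_T$. By (i) under (N1), and by \eqref{eq:switch} and \eqref{eq:KD} under (N2),
\begin{equation}\label{eq:eT}
\E\,e_T^2\le CT^{1-\alpha}\ln^2T\qquad(T\ge2).
\end{equation}
At $T=2^\nu$, the event $e_T^2>T^{1-\alpha}\ln^4T$ has probability at most $C/\nu^2$. Since $e_T$ is nondecreasing, the Borel--Cantelli lemma gives $e_T=O(T^{(1-\alpha)/2}\ln^2T)$ almost surely. In particular, $e_n=o(\sqrt n/\ln n)$.

For large $n$, the true parameter is $n$-admissible. Writing $\hat f=f_{\hat\vartheta_i(n)}$ and comparing values of \eqref{eq:fit}, we get
\begin{equation}\label{eq:cmp}
\|\hat f-\hat y_i\|_n+(\hat l_i(n)-l)\frac{\sqrt n}{\ln n}\le e_n+1 .
\end{equation}
Hence $\hat l_i(n)\le l$ for large $n$, and
\begin{equation*}
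\|\hat f-f\|_n\le2e_n+1+l\sqrt n/\ln n=o(\sqrt n).
\end{equation*}
Lemma~\ref{lem:id} gives $\hat l_i(n)=l$. Then \eqref{eq:cmp} improves the last bound to $\|\hat f-f\|_n\le2e_n+1$, and Lemma~\ref{lem:id} gives the stated rates.
\end{proof}

\subsection{Output Consensus Analysis}

\begin{thm}\label{thm:cons}
Under (N1) or (N2), Problem~\ref{p2} is solved by the observer \eqref{eq:obs} with the sinusoidal library, the estimator \eqref{eq:fit} and the controller \eqref{eq:ctl}. Almost surely, $y_i(t)-f(t)=O(t^{-\alpha/2}\ln^2t)$.
\end{thm}

\begin{proof}
Let $\bar x_i=x_i-\col(f,\dot f,\dots,f^{(r-1)})$. By \eqref{eq:fol} and \eqref{eq:ctl}, for $t\ge2$,
\begin{equation*}
\dot{\bar x}_i=\Phi\bar x_i+\col(0,\dots,0,1)\sum_{s=1}^{r+1}\kappa_s\big(f_{\hat\vartheta_i(\lfloor t\rfloor)}-f\big)^{(s-1)}(t),
\end{equation*}
where $\Phi$ is the Hurwitz companion matrix of the chosen polynomial. The input is locally bounded, and by Theorem~\ref{thm:par}(ii) it is almost surely $O(t^{-\alpha/2}\ln^2t)$. Convolution with $e^{\Phi t}$ preserves this order, so $\bar x_i=O(t^{-\alpha/2}\ln^2t)$. Finally, $x_i$ is bounded because $f$ and its derivatives are bounded.
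\end{proof}

\begin{rem}
Under (N1), a library of \emph{single} sinusoids already solves Problem~\ref{p2} for every $l$, with $\alpha=1/2$. Its dimension does not grow with $l$. To see this, let $\pi$ have a positive continuous density on $\Theta_1$ alone. Let $\rho_k$ be the box measure for $l$ times the $k$th term of \eqref{eq:tones}. Put $\rho=\frac1l\sum_k\rho_k$ and $\bar g=\int g_\theta\,d\rho$. Then $\|\bar g-f\|_T\le C$, and $D(\rho\|\pi)=O(\ln T)$ by convexity. Inequality \eqref{eq:key}, with $p=2$ and $\mu$ uniform on $(0,T^{-1/2}]$, gives
\begin{equation*}
\E\int_0^T(\bar g-\hat y_i)z_i\,dt\le C\sqrt T\ln^2T .
\end{equation*}
The argument for \eqref{eq:max}, with $\bar g$ in place of $g_\theta$, shows that either $M<1$ or $M^2\le Md_i\le C\sqrt T\ln^2T$. So \eqref{eq:eT} holds with $\alpha=1/2$, and the remaining steps are unchanged.
\end{rem}

\subsection{Optimality Analysis}

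The following lower bound uses Rissanen's argument \cite{ris}. The cost of $5\ln T$ per sinusoid is familiar from model order selection \cite{kh}.

\begin{thm}\label{thm:low}
Let $U\subset\Theta_l$ be a compact box of regular parameters with nonempty interior. Every centralized observer satisfies
\begin{equation*}
\liminf_{T\to\infty}\ \sup_{\vartheta\in U}\frac{J(T,f_\vartheta)}{\ln T}\ge\frac{5l}{\beta^2}.
\end{equation*}
\end{thm}

\begin{proof}
Take a constant envelope that dominates all $f_\vartheta$ with $\vartheta\in U$, and let $\pi$ be the measure of the observer's library. We need only consider $T$ for which the supremum is finite. Lemma~\ref{lem:lib} gives measures $\rho_\vartheta$ that agree on $[0,T]$ with the laws of $Y$ and satisfy $D(\rho_\vartheta\|\pi)\le\beta^2J(T,f_\vartheta)/2$.

Place a grid in $U$ with spacing $T^{-1/2}\ln T$ in the amplitudes and $T^{-3/2}\ln T$ in the frequencies. It has $L$ points, where $\ln L=(\frac{5l}2+o(1))\ln T$. For large $T$ all grid points are $T$-admissible, and by Lemma~\ref{lem:id} any two of them satisfy $\|f_\vartheta-f_{\vartheta'}\|_T\ge(\ln T)/C$.

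Let $E_\vartheta$ be the event that $\vartheta$ has strictly the largest likelihood on $[0,T]$ among the grid points. Under $\rho_\vartheta$, the log-likelihood ratio of $\vartheta$ to $\vartheta'$ is Gaussian with variance $v=\beta^2\|f_\vartheta-f_{\vartheta'}\|_T^2$ and mean $v/2$. It is nonpositive with probability at most $e^{-v/8}$. Hence, uniformly over the grid,
\begin{equation*}
\rho_\vartheta(E_\vartheta)\ge1-L\,e^{-(\ln T)^2/C}\to1 .
\end{equation*}
The events $E_\vartheta$ are disjoint, so one of them has $\pi(E_\vartheta)\le1/L$. For this $\vartheta$, the data processing inequality gives
\begin{equation*}
D(\rho_\vartheta\|\pi)\ge\rho_\vartheta(E_\vartheta)\ln L-\ln2=\big(\tfrac{5l}2+o(1)\big)\ln T .\qedhere
\end{equation*}
\end{proof}

\begin{rem}\label{rem:sharp}
Assume (N1) and $\sigma_i=1$ for all $i$. Then \eqref{eq:Z} reads $dZ=-H\hat y\,dt+dY$, with $c=\col(a_{10},\dots,a_{N0})$ in \eqref{eq:Y}. Any scheme whose closed loop has a strong solution thus produces estimates that are centralized observers for this $c$. Theorem~\ref{thm:low} applies to it, even if the followers know the graph, know who the leader is, and share all their data.

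Suppose now that only follower $1$ hears the leader, with weight $1/h$ for some $h\ge1$, and that it hears nobody else. Then $h_1=h$ and the lower bound is $5lh_1^2$, so the constant in \eqref{eq:5l} is exact for this follower. Taking $h=1$ gives a centralized observer with $c=1$ and $J\le(5l+o(1))\ln T$ uniformly on $U$. Relative to this observer, every scheme loses asymptotically at least the factor $h_1$ in root-mean-square error for some $\vartheta\in U$. Hence the factor $h_i+2$ in \eqref{eq:main} is within $2$ of the best possible function of $h_i$. We do not claim that it is optimal on each individual graph.
\end{rem}

\section{Examples}\label{sec:ex}

The numbers in this section are evaluations of the bounds, not simulation results. The lower bounds refer to $\sigma_i=1$ and are worst-case in the sense of Theorem~\ref{thm:low}.

In the example of \cite{wm}, followers $1$, $3$ and $5$ hear the leader, the followers form the undirected path $3$--$2$--$1$--$4$--$5$, and $l=2$. Solving \eqref{eq:h} gives
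\begin{equation*}
(h_1,\dots,h_5)=\tfrac15(9,\,11,\,8,\,11,\,8).
\end{equation*}
By \eqref{eq:5l}, the values of $\limsup J_i/\ln T$ are at most $32.4$, $48.4$, $25.6$, $48.4$ and $25.6$, whatever the amplitudes and frequencies are. A single agent with a direct link cannot do better than $10$, and a fusion center with all five measurements cannot do better than $10/3$.

Next, let follower $1$ hear only the leader, through a weak link of weight $\beta$. Let each follower $i\ge2$ hear only follower $i-1$, with weight one. Then $h_i=1/\beta+i-1$, and the ratio of \eqref{eq:5l} to the lower bound for a fusion center is $(1+\beta(i-1))^2$. As $\beta\to0$, this ratio tends to one for every follower.

\section{Conclusions}\label{sec:con}

On a fixed rooted digraph, and for leader signals within a chosen envelope, scalar broadcasts and an indistinguishable leader cost at most a factor $h_i+2$ and a logarithmic term relative to any observer with a direct unit link. The same construction gives consensus and frequency estimation for an unknown number of sinusoids under noise, also when the graph switches as in (N2). Three limitations remain. The observer is infinite-dimensional and starts from a prescribed state. The hitting time is shown to be the right factor only in the worst case over graphs. Under directed switching, the exponent $\alpha$ obtained here decreases extremely fast with $N$, and we have not determined whether a constant-factor comparison holds in that case.

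\end{document}
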